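# Condensation on the Central Trajectory of Random Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many straight steps are needed to stay within a fixed factor, in the Löwner order, of the dual central trajectory of a random semidefinite program of order $n$. For the max-cut relaxation with independent Gaussian edge weights, we show that at least $n^{1/100}$ steps are needed, with probability tending to one. For programs with $m$ Gaussian constraints and a central starting point, where $n\le m\le cn^2$, we determine the order of growth. Up to logarithmic factors, $(n^2/m)^{1/10}$ steps are necessary to reduce the duality gap by the factor $n^2$, and an interior-point method with one factorization per step attains this bound in expectation. The lower bounds do not apply to methods that leave the stated neighborhood.

**Key words:** semidefinite programming, interior-point methods, max-cut relaxation, average-case complexity, random matrices.

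**AMS Subject Classification:** Primary 90C22, Secondary 90C51, 60B20

## 1 Introduction.

Let $\mathcal M_n$ be the space of symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$. Given $C\in\mathcal M_n$, $a\in\mathbb R^m$ and a surjective linear operator $A:\mathcal M_n\to\mathbb R^m$, we consider

$$\text{(SDP)}\qquad\text{maximize } \operatorname{tr}CX\quad\text{subject to}\quad A(X)=a,\quad X\succeq0 .$$

The dual minimizes $a^Ty$ subject to $Z=A^T(y)-C\succeq0$. If both problems are strictly feasible, then for each $\mu>0$ exactly one feasible pair satisfies $XZ=\mu I$. These pairs $(X(\mu),Z(\mu))$ form the *central trajectory*, on which the duality gap is $n\mu$.

Following the trajectory reduces the gap by a factor $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations [16]. Far fewer are seen in practice. Helmberg, Rendl, Vanderbei and Wolkowicz [11] solved the max-cut relaxation of random graphs in 12 to 14 iterations for all tested $n$ between 100 and 500. It is natural to guess that the trajectory of a random instance can be followed in a bounded or polylogarithmic number of steps.

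Our main contribution is to show that this guess is false, and to find the correct order in a model problem. We count segments of arbitrary length, required only to stay within a fixed factor of $Z(\mu)$ in the Löwner order.

* For the max-cut relaxation with Gaussian edge weights, at least $n^{1/100}$ segments are needed, with probability tending to one (Theorem 2).
* For $m$ Gaussian constraints, $n\le m\le cn^2$, the count is $(n^2/m)^{1/10}$ up to logarithmic factors, and an explicit method attains it (Theorem 3).

For $m=n$, the size of the max-cut relaxation, the second result gives $n^{1/10}$ in place of $\sqrt n$. Such growth would be hard to detect in experiments: it amounts to 18 percent between $n=100$ and $n=500$.

Both results come from one mechanism, which we describe for Gaussian constraints with $m=n$. As $\mu$ decreases, the spectrum of $Z(\mu)$ spreads until its lower edge reaches zero. Then about $n^{2/5}$ eigenvalues detach and fall toward zero; we say that they *condense*. Each must pass the scale $n^{-1/2}$, where there is room for only about $n^{3/10}$ eigenvalues at a time. A segment near the trajectory can carry little more than that number across.

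The lower bounds cover short-step methods and predictor-corrector methods in Frobenius-norm neighborhoods. They do not cover wide neighborhoods, or the code of [11], which enforces no neighborhood. For max-cut we prove no matching upper bound, and we do not treat 0–1 weights.

We end this section with earlier work. Random models for linear programming were introduced by Todd [19]. The iteration bounds proved for them in [3, 24] are at least of order $\sqrt n$, and Mizuno, Todd and Ye [14] gave heuristic arguments for smaller counts. Lower bounds for long steps have been obtained on constructed instances [1, 20]. The bound of Nesterov and Todd [17] holds for all instances but concerns steps that are short in the local Frobenius norm. We know of no earlier polynomial lower bound for long steps on a random semidefinite program.

The rank $n^{2/5}$ of the optimal Gaussian max-cut solution was predicted in [5, 10] and proved by Esfandiari and Hajiaghayi [8]; see [6] for unweighted graphs. These papers study the endpoint of the trajectory. Our Lemma 8 is a coarse relative of the energy inequality in [8], and one of our test matrices is from [15]. The integral geometry in Section 6 is in the spirit of [2], and it plays the role that the Gaussian min-max theorem [18] plays in regression. The variable $Z-\tau X$ is classical in smoothing methods. Jiang, Kyng and Zöcklein [12] recently used it to recenter linear programs by a fixed-point iteration. Our corrector clips the nonlinearity, as do [9, 13].

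### 1.1 Preliminaries

We write $\langle U,V\rangle=\operatorname{tr}UV$, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\operatorname{av}U=\operatorname{tr}U/n$. The vector of ones is $e$, and $\circ$ is the Hadamard product. The eigenvalues of $Z(\mu)$ are $z_a$, and $x_a=\mu/z_a$. An eigenbasis of $Z$ induces an orthonormal basis of $\mathcal M_n$ indexed by pairs $a\le b$.

Throughout, $n$ is large. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. We write $O^*(b)$ for a quantity that is w.o.p. at most $n^\xi b$ in modulus, for every fixed $\xi>0$.

A *GOE matrix* $G$ has independent centered Gaussian entries $G_{ij}$, $i\le j$, of variance $1/n$ for $i<j$ and $2/n$ for $i=j$. We use the rigidity theorem [7, Theorem 2.2] in the following form.

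**(R)** For every $\xi>0$, w.o.p. $\|G\|\le2+n^{-2/3+\xi}$, and the number of eigenvalues in any interval differs by at most $n^\xi$ from $n$ times its mass under the semicircle law $\omega(dx)=(2\pi)^{-1}\sqrt{4-x^2}\,dx$.

Thus a sum over eigenvalues equals $n$ times the corresponding integral, with error at most $n^\xi$ times the total variation of the summand. Recall that $\int\omega(dx)/(\mu+\mu^{-1}-x)=1/\mu$ for $\mu\ge1$. Since $G$ is orthogonally invariant, the Hanson–Wright inequality gives

$$\varphi(G)_{ii}=\operatorname{av}\varphi(G)+O^*(|\varphi(G)|/n).\tag{1.1}$$

For this and other standard probabilistic inequalities see [22].

## 2 The Central Trajectory

Let $L$ be the range of $A^T$, and let a dot denote $d/d\log\mu$. Then $\dot X\in L^\perp$, $\dot Z\in L$ and

$$\dot X+\Omega(\dot Z)=X,\qquad \Omega(H):=\mu Z^{-1}HZ^{-1}.\tag{2.1}$$

Put $S(H)=Z^{-1/2}HZ^{-1/2}$, and let $P$ be the orthogonal projection onto $S(L)$. Equation (2.1) gives

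$$D:=S(\dot Z)=P(I),\qquad |D|^2=\operatorname{tr}D\le n.\tag{2.2}$$

The dual objective has derivative $\mu\operatorname{tr}D\ge0$, and the primal objective has derivative $-\mu(n-\operatorname{tr}D)\le0$. If instead $C$ varies while $\mu$ is fixed, then

$$S(dZ)=-(I-P)S(dC).\tag{2.3}$$

Call $Z$ and $Z'$ *$K$-close* if $Z/K\preceq Z'\preceq KZ$. Their ordered eigenvalues then agree within the factor $K$. Two points of the trajectory are $\exp(\lambda)$-close, where $\lambda$ is the integral of $\|D\|\,d\mu/\mu$ between them.

A polygon in $\mathcal M_n$ *follows the trajectory within the factor $K$ from $\mu''$ to $\mu'$* if its first point is $K$-close to $Z(\mu'')$, its last point is $K$-close to $Z(\mu')$, and each of its points is $K$-close to some $Z(\mu)$ with $\mu'\le\mu\le\mu''$.

To compare this with the usual neighborhoods, consider the normalized merit function of [11],

$$\Phi_\mu(X,Z)=\operatorname{tr}(XZ)/\mu-\log\det(XZ/\mu)-n .$$

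For feasible pairs,

$$\Phi_\mu(X,Z)\ \ge\ \Phi_\mu(X(\mu),Z)=\sum_a(\lambda_a-1-\log\lambda_a),\tag{2.4}$$

where the $\lambda_a$ are the eigenvalues of $Z(\mu)^{-1}Z$. So a method that keeps $\Phi_\mu$ bounded along its steps follows the trajectory within a constant factor.

Both lower bounds rest on the following counting argument. A *grid* is a set of parameters in $[\mu',\mu'']$ that contains both endpoints and has spacing of order $n^{-1/2}$, and at most $n^{-1/2}$, in $\log\mu$.

**Lemma 1** *Fix $K\ge1$ and put $M=6K$. Suppose that all eigenvalues of $Z(\mu)$, $\mu'\le\mu\le\mu''$, lie in $[n^{-3},n^3]$, and that for some positive $\eta,r,b$:*

1. *$Z(\mu'')$ has at most $b$ eigenvalues up to $M\eta$;*
2. *$Z(\mu')$ has at least $r$ eigenvalues below $\eta/M$;*
3. *at each point of a grid, $Z(\mu)$ has at least $r$ eigenvalues below $\eta/M$, or at most $b$ in $[\eta/M,M\eta]$.*

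*Then every polygon that follows the trajectory within the factor $K$ from $\mu''$ to $\mu'$ has $\gtrsim(r/b-1)/\log n$ segments.*

**Proof.** Cut each segment $(1-t)Z+tZ'$ at $t=2^{-j}$ and $t=1-2^{-j}$ for $j\le O(\log n)$. Consecutive cut points are then 2-close. By (2.2), each is $3K$-close to $Z(\mu)$ for a grid point $\mu$.

Count the eigenvalues up to $\eta$ at the cut points. The count starts at no more than $b$ and ends at no less than $r$. While it is below $r$, the nearby $Z(\mu)$ satisfies the second alternative in 3, so the next count is larger by at most $b$. □

## 3 Random Instances

### 3.1 Max-Cut Problem

Here $A(X)=\operatorname{diag}X$, $a=e$ and $Z=\operatorname{Diag}(y)-C$. The diagonal of $C$ affects neither $X(\mu)$ nor $Z(\mu)$. For independent centered Gaussian edge weights of equal variance, we may therefore scale the problem so that $C$ is a GOE matrix. The optimal value is then $(2+o(1))n$, so the following theorem concerns a range of constant relative accuracy.

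**Theorem 2** *Let $C$ be a GOE matrix and fix $K\ge1$. With probability tending to one, every polygon that follows the central trajectory of the max-cut relaxation within the factor $K$ from $2$ to $1/2$ has at least $n^{1/100}$ segments.*

### 3.2 Gaussian Constraints

A congruence and a scaling move any given central point to $(I,I)$. Feasibility then means

$$X-I\in L^\perp,\qquad Z-I\in L,$$

so a program with a central starting point is determined by the subspace $L$. We choose $L$ uniformly among the subspaces of dimension $m$. Equivalently, the constraint matrices are independent GOE matrices, $a=A(I)$ and $C=-I$. Put $\rho=m/N$.

**Theorem 3** *There are absolute constants $\rho_0,c>0$ such that the following holds for $n\le m\le\rho_0N$.*

*(a) For each $K\ge1$ there is $c_K>0$ with this property. If $n^{-2}\le\varepsilon\le c\sqrt\rho$, then w.o.p. every polygon that follows the trajectory within the factor $K$ from $1$ to $\varepsilon$ has at least $c_K\,\rho^{-1/10}/\log n$ segments.*

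*(b) For $0<\varepsilon<1/2$, the method of Section 4 finds a feasible pair with gap at most $2n\varepsilon$ in an expected number of*

$$\tilde O\big(\rho^{-1/10}+\log(1/\varepsilon)\big)$$

*iterations. Its dual iterates follow the trajectory within the factor 2. Each iteration uses one $m\times m$ factorization and $O(\log^2n)$ back-solves and eigendecompositions.*

## 4 The Interior-Point Method

We start at the central point with $\mu=1$. Let $(X,Z)$ be the current feasible pair, form $S$ and $P$ from $Z$, and put $T=Z^{1/2}XZ^{1/2}$. Applying $P$ requires one solve with the matrix $(\operatorname{tr}A_iZ^{-1}A_jZ^{-1})$, where the $A_i$ are the constraint matrices. This is the system matrix of [11] at a central point, up to the factor $\mu$.

Let $\psi(v)=v^2/(1+v)$, so that $(I+V)^{-1}=I-V+\psi(V)$. For $V\succ-I$, the matrix $Z^{1/2}(I+V)Z^{1/2}$ equals $Z(\mu^+)$ exactly when

$$V=P\big(I-T/\mu^++\psi(V)\big).\tag{4.1}$$

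Let $\hat\psi$ agree with $\psi$ on $[-\frac1{10},\frac1{10}]$ and be constant on either side. It is $\frac14$-Lipschitz, and hence also $\frac14$-Lipschitz on $\mathcal M_n$ in the Frobenius norm. From $V_0=0$ we compute

$$V_{j+1}=P\big(I-T/\mu^++\hat\psi(V_j)\big).$$

The first iterate is within $\sqrt n$ of the unique fixed point $\hat V$. After $J=O(\log n)$ rounds, therefore, $|V_J-\hat V|\le n^{-2}$.

We call the target $\mu^+$ *acceptable* if $\|V_J\|\le1/20$. Then $\hat V$ solves (4.1), and we may move to

$$Z^+=Z^{1/2}(I+V_J)Z^{1/2},\qquad X^+=\mu^+Z^{-1/2}\big(I-V_J+\hat\psi(V_{J-1})\big)Z^{-1/2}.$$

This pair is strictly feasible, its gap is at most $2n\mu^+$, and $Z^+$ is $(1+O(n^{-2}))$-close to $Z(\mu^+)$.

In each iteration we try $\mu^+=\mu\exp(-h)$ for $h=1,\frac12,\frac14,\dots$ and take the first acceptable target. We stop once $\mu\le\varepsilon$.

**Lemma 4** *Each iteration makes $O(\log n)$ trials. The number of iterations is*

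$$O\Big(1+\log\frac1\varepsilon+\log n\int_{\varepsilon/3}^1\|D\|\,\frac{d\mu}\mu\Big).$$

**Proof.** If the integral over $[\mu^+,\mu]$ is at most $1/30$, the solution of (4.1) has norm at most $1/25$. It then equals $\hat V$, and the target is acceptable. By (2.2) this happens once $h\le1/(30\sqrt n)$.

At most $1+\log(1/\varepsilon)$ iterations use $h=1$. In any other iteration $2h$ was rejected, so the integral over $[\mu\exp(-2h),\mu]$ exceeds $1/30$. For each of the $O(\log n)$ values of $h$, these intervals cover any point at most three times. □

## 5 The Lower Bound for Max-Cut

In this section

$$\delta=n^{-2/5},\qquad\kappa=n^{-4/15},\qquad\eta=n^{-22/45}.$$

Define $\mu_1>1$ by $\mu_1+\mu_1^{-1}=2+\delta$. Put $\hat C=(2+\delta)I-C$, so that $\hat C\succeq\delta I/2$ w.o.p., and write $Z=\hat C+\operatorname{Diag}(v)$. The parameter $\mu\in[\frac12,2]$ is fixed in each lemma.

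We study the resolvent $G_t=(Z+tI)^{-1}$. Since $\operatorname{diag}X=e$, we have $\operatorname{av}G_t\le1/\mu\le2$. Let $E=G_\eta-G_\kappa$, with eigenvalues $E_a$, and put

$$R=\eta\operatorname{tr}E,\qquad f_a=\frac{\eta E_az_a}{z_a+\eta},\qquad F=\sum_af_a .$$

Thus $R$ is a smoothed count of the eigenvalues of $Z$ below $\eta$, and $F$ is a smoothed count of those near $\eta$. We shall show that $F$ stays much smaller than the final value of $R$.

**Lemma 5** *If $\mu\ge\mu_1$, then $R=O^*(n^{17/45})$ and $e^Ty=O(n)$ w.o.p. If $\mu\le\mu_1$, then*

$$e^Tv=O^*(n\delta),\qquad\sum_i\frac{v_i^2}{y_i+3}=O^*(n\delta).$$

**Proof.** Let $\mu\ge\mu_1$ and $\hat Z=(\mu+\mu^{-1})I-C\succeq\hat C$. By (R) and (1.1),

$$h_i:=(\mu\hat Z^{-1})_{ii}^{-1/2}-1=O^*(n^{-2/5}).$$

The matrix $\hat X=\mu\operatorname{Diag}(e+h)\hat Z^{-1}\operatorname{Diag}(e+h)$ is feasible. The matrix $\hat Z^{-1}\circ\hat Z$ has row sums 1 and norm $O(1)$. Hence

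$$\Phi_\mu(\hat X,\hat Z)=(e+h)^T(\hat Z^{-1}\circ\hat Z)(e+h)-n-2\sum_i\log(1+h_i)=O(|h|^2)=O^*(n^{1/5}).$$

By (2.4), the eigenvalues $\lambda_a$ of $Z^{-1}\hat Z$ satisfy $\sum(\lambda_a-1-\log\lambda_a)=O^*(n^{1/5})$. So $Z\succeq\hat C/2$ on a subspace of codimension $O^*(n^{1/5})$. The minimax principle and (R) give

$$R\lesssim O^*(n^{1/5})+\eta\kappa\operatorname{tr}\big(\hat C^{-1}(\hat C+\kappa I)^{-1}\big)\lesssim n\eta\sqrt\kappa=n^{17/45}.$$

Moreover,

$$e^Ty-n(\mu+\mu^{-1})=\langle Z-\hat Z,X\rangle=\mu\sum_a(1-\lambda_a)\le O^*(n^{3/5}).$$

Taking $\mu=\mu_1$ and using monotonicity, we get $e^Tv\le O^*(n\delta)$ for all $\mu\le\mu_1$.

Now let $\Pi$ project onto the top $k=\lceil n^{2/5}\rceil$ eigenvectors of $C$, on which $\hat C\lesssim\delta$. By (1.1), $\Pi_{ii}=(k/n)(1+O^*(k^{-1/2}))$. Let $X_1=\Delta\Pi\Delta$ with $\Delta=\operatorname{Diag}(\Pi_{ii}^{-1/2})$. Then $X_1$ is feasible, and

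$$\langle\hat C,X_1\rangle=|\hat C^{1/2}\Delta\Pi|^2=O^*(n\delta+n/k)=O^*(n\delta).$$

Since $0\le\langle Z,X_1\rangle=\langle\hat C,X_1\rangle+e^Tv$, both $e^Tv$ and $\langle Z,X_1\rangle$ are $O^*(n\delta)$.

Finally, $Y=\operatorname{Diag}(y+3e)$ satisfies $Y\succeq Z$ and $Y\succeq2I$. Thus $ZY^{-1}Z\preceq Z$, and

$$\sum_i\frac{v_i^2}{y_i+3}=|Y^{-1/2}(Z-\hat C)X_1^{1/2}|^2\lesssim\langle Z,X_1\rangle+\langle\hat C,X_1\rangle.\qquad\square$$

The vector $y$ depends on $C$, so (1.1) does not apply to $Z$. We get around this by observing that a principal submatrix of a central point is itself a central point, for a cost perturbed in rank one.

**Lemma 6** *If $\mu\le\mu_1$ and $\eta\le t\le1$, then $\|Z\|=O^*(1)$, $|v|^2=O^*(n\delta)$ and*

$$|\operatorname{diag}G_t-(\operatorname{av}G_t)e|^2=O^*(n\delta).\tag{5.1}$$

**Proof.** Fix $i$ and put $\zeta=Z_{ii}$. Let $C'$ and $Z'$ be obtained by deleting row and column $i$, and let $h$ be the deleted column of $C$ without its diagonal entry.

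*A lower bound on $\zeta$.* The equation $X_{ii}=1$ reads $\zeta=\mu+h^TZ'^{-1}h$. Put $g=(2.005I-C')^{-1}h$. As $h$ is independent of $C'$, w.o.p. $h^Tg\ge0.92$, and $g_j^2=O^*(1/n)$. Lemma 5 and Cauchy–Schwarz give $\sum|y_j-2|=O^*(n\sqrt\delta)$. Therefore

$$h^TZ'^{-1}h\ge2h^Tg-g^TZ'g\ge h^Tg-\sum_{j\ne i}|y_j-2|g_j^2\ge0.9,$$

and $\zeta\ge1.4$.

*Decoupling.* Fix $\theta\in[0,\frac34]$. Put $C_\theta=C'+\theta hh^T$ and $\Sigma=((1+\theta^2)I-\theta C_\theta)^{-1}$. W.o.p. $\|C_\theta\|\le2.05$, because $\theta h^T(2.05I-C')^{-1}h<1$. Then $0\prec\Sigma\preceq40I$.

Let $\pi(C')\propto\exp(-n|C'|^2/4)$ be the density of $C'$. The joint density of $(C_\theta,h)$ is

$$\pi(C_\theta)\Big(\frac n{2\pi}\Big)^{(n-1)/2}\exp\Big(-\frac n2|h|^2+\frac{n\theta}2h^TC_\theta h-\frac{n\theta^2}4|h|^4\Big).$$

As $|h|^4\ge2|h|^2-1$, this is at most $\pi(C_\theta)$ times the $N(0,\Sigma/n)$ density of $h$ times $(\det\Sigma)^{1/2}\exp(n\theta^2/4)$. The last factor is $\exp(O^*(1))$. This follows from (R), interlacing, and the identity $\int\log(1+\theta^2-\theta x)\,\omega(dx)=\theta^2/2$. The Hanson–Wright inequality absorbs such a factor. So for any symmetric matrix $B$ that is a function of $C_\theta$,

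$$h^TBh=\operatorname{tr}(\Sigma B)/n+O^*(|B|/n).\tag{5.2}$$

*The submatrix.* Now let $\theta=1/\zeta$, and put $Z_0=Z'-\theta hh^T$. The matrix $\mu Z_0^{-1}$ is a principal submatrix of $X$, so it has unit diagonal. Hence $Z_0$ is the dual central point of the problem of order $n-1$ with cost $C_\theta$.

Round $\theta$ to a multiple of $n^{-10}$. By (2.3) and $\|Z_0^{-1}\|\le2n$, this changes the central point only to a $(1+O(n^{-9}))$-close one. A union bound over the rounded values shows that (5.2) applies to $B=(Z_0+tI)^{-1}$, both for our $t$ and for $t=0$.

Put $Q_t=h^T(Z_0+tI)^{-1}h$. Block inversion gives

$$(G_t)_{ii}=\frac{u}{1+tu},\qquad u=\theta+\theta^2Q_t .\tag{5.3}$$

For $t=0$ we have $u=1/\mu$ and $Q_0=O^*(1)$, so $\zeta=O^*(1)$. This bounds $\|Z\|$ and, with Lemma 5, $|v|^2$.

For $t\ge\eta$ we have $|B|^2\le2n/t$. Pad $B$ and $\Sigma$ with zeros. They then differ from $G_t$ and from $\tilde\Sigma_\theta=((1+\theta^2)I-\theta C)^{-1}$ by matrices of bounded rank, with norms $O(1/t)$ and $O(1)$. Consequently

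$$Q_t=\operatorname{av}(\tilde\Sigma_\theta G_t)+O^*(n^{-1/4}).$$

By (5.3), $(G_t)_{ii}=\Psi(Z_{ii})+O^*(n^{-1/4})$, where $\Psi$ is $O(1)$-Lipschitz on $[1.4,\infty)$ and does not depend on $i$. Since $\sum_i(Z_{ii}-2)^2=O^*(n\delta)$, we obtain (5.1). □

Next we integrate by parts. Write $G=G_\eta$, with eigenvalues $G_a$. Let $P_{ab}\in[0,1]$, $a\le b$, be the diagonal entries of $P$ in the eigenbasis of $Z$. They sum to $n$. Define

$$\Xi=n\langle C,G\rangle-2\sum_{a\le b}(1-P_{ab})G_aG_b .$$

Let $\mathcal G(H)=GHG$. By (2.3), the derivative of $G$ with respect to $C$ is $\mathcal GS^{-1}(I-P)S$. It grows at most polynomially in $C$, and it is similar to $\mathcal G(I-P)$.

For a standard Gaussian vector $H$ and a smooth field $u$, two integrations by parts give

$$\mathbb E(\langle H,u\rangle-\operatorname{div}u)^2=\mathbb E|u|^2+\mathbb E\operatorname{tr}\big((Du)^2\big).$$

We apply this with $C=\sqrt{2/n}\,H$ and $u=G$. Since $|G|^2\le2n/\eta$ and $\operatorname{tr}\big((\mathcal G(I-P))^2\big)\le|G|^4$, we get $\mathbb E\,\Xi^2\lesssim n^2/\eta^2$. Hence

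$$\Pr(|\Xi|>n^{7/4})\lesssim n^{-47/90}.\tag{5.4}$$

**Lemma 7** *Let $\mu\le\mu_1$. On the event $|\Xi|\le n^{7/4}$, w.o.p. $\operatorname{av}G=1+o(1)$ and*

$$F^2=O^*\big(n^{17/45}R+n^{-1/45}R^2+n^{7/9}\big).$$

**Proof.** By Lemmas 5 and 6,

$$\langle C,G\rangle=\sum_iy_iG_{ii}-n+\eta\operatorname{tr}G=2\operatorname{tr}G-n+O^*(n\delta).$$

Substituting this into the definition of $\Xi$ gives

$$(\operatorname{tr}G-n)^2=2\sum_{a\le b}P_{ab}G_aG_b+O(n^{7/4}).\tag{5.5}$$

The sum is at most $n/\eta^2=o(n^2)$, which proves the first claim.

Let $\hat G=(\hat C+\kappa I)^{-1}$. By convexity, $\operatorname{tr}G_\kappa\ge\operatorname{tr}\hat G-\sum_iv_i(\hat G^2)_{ii}$. By (R) and (1.1), $\operatorname{tr}\hat G\ge n-O(n\sqrt\kappa)$, while the sum is

$$O^*\big(n\delta\kappa^{-1/2}+\sqrt{n\delta}\,\kappa^{-5/4}\big)=o(n\sqrt\kappa).$$

Thus $\operatorname{tr}G-n\ge\operatorname{tr}E-O(n\sqrt\kappa)$. Also $G_aG_b\le E_aE_b+2/(\eta\kappa)$. Inserting both facts into (5.5) yields

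$$\sum_{a\le b}(1-P_{ab})E_aE_b\lesssim n\sqrt\kappa\operatorname{tr}E+\frac n{\eta\kappa}+n^{7/4}.$$

We multiply by $\eta^2$ and use $f_a\le\eta E_a$ to get

$$\sum_{a\le b}(1-P_{ab})f_af_b\lesssim n^{17/45}R+n^{7/9}.\tag{5.6}$$

The space $S(L)$ is spanned by the matrices $S(e_ie_i^T)$. Their Gram matrix is $Z^{-1}\circ Z^{-1}\succeq I/(\mu\|Z\|)$. With $u_a$ the eigenvectors of $Z$, it follows that

$$P_{ab}\le\frac{2\mu\|Z\|}{z_az_b}\sum_iu_a(i)^2u_b(i)^2 .$$

Since $f_a/z_a\le E_a$, (5.1) gives

$$\sum_{a\le b}P_{ab}f_af_b=O^*\Big(\sum_iE_{ii}^2\Big)=O^*\Big(\frac{R^2}{n\eta^2}+n\delta\Big).$$

Adding this to (5.6) completes the proof. □

It remains to show that many eigenvalues condense. The reason is that a nearly optimal matrix cannot be concentrated on few directions.

**Lemma 8** *There is $c>0$ such that every feasible $X$ satisfies, simultaneously,*

$$\langle C,X\rangle\le2n-c|X|^2/n+O^*(\sqrt n).$$

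**Proof.** Write $X=U\Lambda U^T$ with $\Lambda=\operatorname{Diag}(\lambda)$, and put $B=U\Lambda$. Then $X=(BB^T)^{1/2}$, so $|X-X'|^2\le2|B-B'|^2$ by the inequality of Araki and Yamagami [4].

Let $(\gamma_{ia})$ be an $n\times n$ array of independent standard Gaussians. The increments of $\langle C,X\rangle$ are dominated by those of $2n^{-1/2}\sum\gamma_{ia}B_{ia}$. By the Sudakov–Fernique inequality, in the form allowing a common deterministic term [23], we may bound the expected maximum of $\langle C,X\rangle+c|\lambda|^2/n$ by using the second process.

The rows of $U\Lambda^{1/2}$ are unit vectors. So the second process is at most $2\sum_i\sqrt{1+t_i}$, where $t_i=\sum_a\lambda_a(\gamma_{ia}^2-1)/n$. For $t\ge-1$,

$$\sqrt{1+t}\le\varphi(t):=1+t/2-\min(t^2,|t|)/12,$$

and $\varphi$ is 1-Lipschitz. We have $\mathbb Et_i^2=2|\lambda|^2/n^2\le2$ and $\mathbb Et_i^4\lesssim(\mathbb Et_i^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb E\varphi(t_i)\le1-c|\lambda|^2/(2n^2)$ for a suitable $c$.

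The vector $\lambda/n$ lies in the unit simplex. Symmetrization and contraction, with random signs $\epsilon_i$, give

$$\mathbb E\max_\lambda\sum_i\big(\varphi(t_i)-\mathbb E\varphi(t_i)\big)\lesssim\mathbb E\max_a\Big|\sum_i\epsilon_i(\gamma_{ia}^2-1)\Big|\lesssim\sqrt{n\log n}.$$

So the expected maximum is at most $2n+O(\sqrt{n\log n})$. The maximum is $\sqrt{2n}$-Lipschitz in standard Gaussian coordinates, and Gaussian concentration finishes the proof. □

**Proof of Theorem 2.** We apply Lemma 1 with $r=n^{2/5-\xi}$ and $b=n^{7/18+\xi}$, where $\xi=10^{-4}$. A grid in $[\frac12,2]$ has $O(\sqrt n)$ points. By (5.4), with probability $1-O(n^{-1/45})$ the lemmas above hold at all of them. The eigenvalues of $Z(\mu)$ lie between $1/(2n)$ and $O(n)$.

For $\mu\ge\mu_1$, Lemma 5 gives conditions 1 and 3. Let $\mu\le\mu_1$, and suppose that fewer than $r$ eigenvalues lie below $\eta/M$. Then $R\le r+(M+1)F$, so Lemma 7 gives $F=O^*(n^{7/18})$. Each eigenvalue in $[\eta/M,M\eta]$ contributes at least a constant, depending on $M$, to $F$. This proves condition 3.

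Suppose condition 2 fails at $\mu=\frac12$. Then $F=O^*(n^{7/18})$ there. Put $Y=X-\mu G\succ0$ and $\beta=\operatorname{av}Y=\frac12+o(1)$. By (5.1), $|\operatorname{diag}Y-\beta e|^2=O^*(n\delta)$, and so

$$\langle\hat C,Y\rangle=\mu\eta\operatorname{tr}G-\sum_iv_iY_{ii}=O^*(n\delta).$$

Rescale the rows of $Y^{1/2}$ to length $\sqrt\beta$, and call the result $V$. Then $|V-Y^{1/2}|^2=O^*(n\delta)$. The matrix $\tilde X=VV^T/\beta$ is feasible, with $\langle\hat C,\tilde X\rangle=O^*(n\delta)$. Lemma 8 gives $|\tilde X|^2=O^*(n^2\delta)$.

Let $\Pi$ project onto the $k$ eigenvectors of $Z$ with $z_a\le\eta$. For $z_a>\eta$, the corresponding eigenvalue of $Y$ is $\mu\eta/(z_a(z_a+\eta))\lesssim f_a/\eta$. These eigenvalues sum to $O(F/\eta)=o(n)$. Hence

$$n/3\le|V\Pi|^2\le\sqrt k\,|V^TV|=O^*(\sqrt k\,n\sqrt\delta).$$

So $k\ge n^{2/5-\xi/2}>r+b$, which contradicts conditions 3 and the failure of 2. Lemma 1 now gives $\gtrsim n^{1/90-2\xi}/\log n$ segments, and this exceeds $n^{1/100}$. □

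## 6 Gaussian Constraints

We now prove Theorem 3. The notation of Section 5 is no longer in force.

### 6.1 A Comparison Lemma

Let $L$ be a uniformly random $m$-dimensional subspace of a Euclidean space of dimension $N$, with $1<m<N-1$. Let $f$ be a smooth map on an open convex set, with $\Omega=-Df$ symmetric and positive definite. We make two assumptions.

* Almost surely there is $q\in L$ with $p=f(q)\in L^\perp$ and $p,q\ne0$. By monotonicity $q$ is unique.
* For each $\tau>0$, the map $q\mapsto w=q-\tau f(q)$ is a bijection onto the whole space, and $h_\tau(w)=\langle p,q\rangle$ is concave with $h_\tau(0)>0$.

Let $\hat\tau$ be $\sqrt{m/(N-m)}\,|q|/|p|$, rounded to a point of $\exp(\mathbb Z/N)$. Let $\ell_j$ be the eigenvalues of $\tau\Omega(I+\tau\Omega)^{-1}$. Let $\beta_\tau$ be the probability that independent Bernoulli variables with means $\ell_j$ sum to $m$.

The next lemma says that, up to polynomial factors, the direction of $w$ is uniformly distributed.

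**Lemma 9** *(a) For $\varphi\ge0$,*

$$\mathbb E\big[\varphi(w)1_{\hat\tau=\tau}\big]\lesssim\sqrt N\;\mathbb E'\Big[\varphi(w)1_{\hat\tau=\tau}\,\beta_\tau\frac{|p||q|}{h_\tau(0)}\Big].$$

*Under $\mathbb E'$, the point $w$ is the zero of $h_\tau$ on a uniformly random ray from the origin. Rays without a zero contribute nothing.*

*(b) Given $q$, we have $L=\operatorname{span}(q)\oplus L'$ with $L'\subset\{p,q\}^\perp$. An event of probability $\epsilon$ for a uniformly distributed $L'$ has conditional probability at most $m\sqrt\epsilon$.*

**Proof.** Put $k=N-m$. Write $L$ as the row space of a standard Gaussian matrix $A$, and $q=A^Ty$. The equation $Af(A^Ty)=0$ has Jacobian $-A\Omega A^T$. For $\varphi=\varphi(q,L)\ge0$, the Kac–Rice (coarea) formula gives

$$\mathbb E\varphi=\int\mathbb E\big[\varphi\,\det(A\Omega A^T)\,\delta(Ap)\big]\,dy ,$$

where $\delta$ is the Dirac measure.

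By rotation invariance take $y=(s,0,\dots,0)$, with weight $|S^{m-1}|s^{m-1}ds$. The first row of $A$ is then $q/s$; call the remaining rows $B$. We have $\delta(Ap)=s\,\delta(\langle p,q\rangle)\,\delta(Bp)$. The last factor conditions the rows of $B$ to lie in $p^\perp$ and contributes $(\sqrt{2\pi}|p|)^{1-m}$. The determinant equals $(|q|/s)^2\Delta$, where $\Delta$ is the same determinant with first row $q/|q|$. Integrating over $s$, we obtain

$$\mathbb E\varphi=\frac{\Gamma(\frac{m+1}2)\Gamma(\frac{k+1}2)}{\pi^{N/2}}\int\delta(\langle p,q\rangle)\,|p|^{1-m}|q|^{1-k}\,\frac{\mathbb E_B[\varphi\Delta]}{(m-1)!}\,dq .\tag{6.1}$$

Take a Schur complement with respect to the first row and apply Cauchy–Binet. This writes $\Delta$ as a nonnegative combination of squared determinants of standard Gaussian matrices of order $m-1$. Each of these is a product of independent variables $\chi^2_1,\dots,\chi^2_{m-1}$. Minkowski's inequality gives $\mathbb E_B\Delta^2\le\frac12m(m+1)(\mathbb E_B\Delta)^2$, and (b) follows by Cauchy–Schwarz.

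Choose an orthonormal basis containing $q/|q|$ and $p/|p|$. Then $\mathbb E_B\Delta/(m-1)!$ is the sum of those principal $m\times m$ minors of $\Omega$ that use the first vector and omit the second. It is at most the sum of all such minors, which is $\tau^{-m}\beta_\tau\det(I+\tau\Omega)$. Moreover, $dw=\det(I+\tau\Omega)\,dq$.

On the set $\hat\tau=\tau$, $\langle p,q\rangle=0$, we have

$$(\tau|p|)^{-m}|q|^{-k}\asymp(N/m)^{m/2}(N/k)^{k/2}|w|^{-N}.$$

By Stirling's formula, (6.1) therefore bounds the left side of (a) by a constant times

$$\frac{\sqrt N}{|S^{N-1}|}\int\varphi\,1_{\hat\tau=\tau}\,\beta_\tau|p||q|\;\delta(h_\tau(w))\,|w|^{-N}dw .$$

Pass to polar coordinates. By concavity each ray contains at most one zero, and there $|w|\,|\partial_{|w|}h_\tau|\ge h_\tau(0)$. □

### 6.2 The Spectrum on the Trajectory

Fix $\mu\le1-1/n$, and put $p=X-I$, $q=Z-I$, so that $f(q)=\mu(I+q)^{-1}-I$. The monotonicity of the objectives and $\langle p,q\rangle=0$ give

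$$\operatorname{av}X\le1,\qquad\operatorname{av}Z\le1,\qquad\operatorname{av}X+\operatorname{av}Z=1+\mu.\tag{6.2}$$

Let $W=Z-\tau X=(1-\tau)I+w$ have eigenvalues $w_a$, and put $\eta=\sqrt{\tau\mu}$. Then

$$s_a:=z_a+\tau x_a=\sqrt{w_a^2+4\eta^2},\qquad z_a=\frac{s_a+w_a}2,\qquad\tau x_a=\frac{s_a-w_a}2 .$$

So $W$ determines $Z$, and $h_\tau=n(1+\mu)-\operatorname{tr}X-\operatorname{tr}Z$ is concave in $W$. At $w=0$ we have $X=xI$ with $(1+\tau)(1-x)\ge1-\mu$, and $h_\tau(0)=n\tau(1-x)^2>0$. The numbers $\ell_j$ are

$$\ell_{ab}=\frac{\tau x_a}{z_b+\tau x_a}=\frac{\eta^2}{z_az_b+\eta^2},\qquad a\le b .$$

By (6.2), $|p|,|q|\le2n$. If $|q|\le\frac12$, then $|p+(1-\mu)I|\le2|q|$, so $2|q|$ is at least $1-\mu$ times the norm of the projection of $I$ on $L$. That norm is w.o.p. at least 1. The same argument applies to $p$. Hence w.o.p. $|p|,|q|\ge1/(2n)$.

On this event, $\hat\tau$ takes polynomially many values and $|p||q|/h_{\hat\tau}(0)\le n^{O(1)}$. By Chernoff's bound, $\beta_\tau$ is superpolynomially small unless $|\sum\ell_{ab}-m|\le m^{2/3}$. Lemma 9(a) now shows that w.o.p. the central point is *regular*. By this we mean that for $\tau=\hat\tau$ and some $\sigma>0$,

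$$W=(1-\tau)I+\sigma G,\tag{6.3}$$

$$|q|^2\asymp n\sigma^2,\qquad\tau^2|p|^2=\rho n\sigma^2(1+O(1/N)),\tag{6.4}$$

$$\Big|\sum_{a\le b}\ell_{ab}-m\Big|\le m^{2/3},\tag{6.5}$$

where $|G|^2=n$, $|\operatorname{tr}G|\le n^{1/100}$, and $G$ satisfies the conclusions of (R) with $\xi=1/100$. Since $\rho\ge1/n$, the errors in (R) are negligible at spectral scales $\sqrt\rho$ and above.

Let $g=1-\tau-2\sigma$ be the nominal lower edge of the spectrum of $W$, and put

$$d=\max(|g|,\sqrt\rho),\qquad u=2\mu/\sqrt\rho .$$

Condensation sets in at $u=1$.

**Lemma 10** *At a regular point, $s_a\lesssim1$, $|q_a|+\tau|p_a|\le9\sigma$, $\tau\lesssim\sqrt\rho$, $\eta^2\lesssim\rho$, and*

$$\sum_{a<b}\ell_{ab}(1-\ell_{ab})\gtrsim m.\tag{6.6}$$

*Moreover, one of the following cases holds.*

*(I) $\sigma\le1/18$. Then $z_a\in[\frac12,\frac32]$ for all $a$, and $\eta^2\asymp\rho$.*

*(II) $\sigma>1/18$ and $g\ge\sqrt\rho$. Then $\tau\asymp\sqrt\rho$, $u\asymp1$ and $|u-1|\lesssim\sqrt d$.*

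*(III) $\sigma>1/18$ and $g<\sqrt\rho$. Then $\tau\asymp\sqrt\rho$, $d\lesssim\rho^{2/5}$ and $|u-1|\lesssim d^{5/2}/\rho$.*

**Proof.** Both $z_a$ and $-\tau x_a$ are increasing functions of $w_a$, and their sum is $w_a$. Some index $b$ has $p_bq_b\le0$, so $|q_b|+\tau|p_b|\le3\sigma$. As $|w_a-w_b|\le6\sigma$, the bound $9\sigma$ follows.

By (6.2), $\sigma\lesssim\operatorname{av}|W|\le1+\tau$. If $\tau\ge1$, then (6.4) gives $|p|^2\lesssim\rho n$. So half of the $x_a$ are at least $\frac12$, and a constant fraction of the $\ell_{ab}$ are at least $\frac15$. For small $\rho_0$ this contradicts (6.5). Hence $\tau<1$, $\sigma\lesssim1$ and $s_a\lesssim1$.

Taking the trace in (6.3) gives

$$(1+\tau)\operatorname{av}X=\mu+\tau+O(n^{-0.99}).\tag{6.7}$$

It follows that $\operatorname{av}Z\ge\frac12-o(1)$, so $\gtrsim n$ indices $b$ have $z_b\ge\frac14$. For these, $\ell_{ab}(1-\ell_{ab})\gtrsim\tau x_a$. Therefore

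$$n^2\tau\operatorname{av}X\lesssim\sum_{a<b}\ell_{ab}(1-\ell_{ab})\le2m .\tag{6.8}$$

With (6.7), this gives $\tau(\mu+\tau)\lesssim\rho$.

In case (I), $|q_a|\le\frac12$, so $\ell_{ab}\asymp\eta^2$, and (6.5) gives the remaining claims.

Now let $\sigma>1/18$. If $g<-\sqrt\rho$, then $\gtrsim n|g|^{3/2}$ indices have $\tau x_a\ge-w_a\ge|g|/2$. By (6.8), $|g|\lesssim\rho^{2/5}$. In either case $\tau\|X\|\lesssim\rho^{2/5}$. Hence $\tau^2|p|^2/n=\tau^2+O(\rho^{7/5})$, and (6.4) gives

$$\tau=\sigma\sqrt\rho\,(1+O(\rho^{2/5}))=\tfrac12\sqrt\rho\,(1+O(\sqrt d)).$$

In particular $\tau\asymp\sqrt\rho$ and $\mu\lesssim\tau$. Now (6.7) and (6.8) give (6.6), as well as

$$\operatorname{av}X=\mu+\tau+O(\tau\rho^{1/4}).\tag{6.9}$$

We compute $\operatorname{av}X$ a second time, from (R). For $w_a\ge3d$ we have $x_a=(\mu/w_a)(1+O(\eta^2/w_a^2))$. Since $\int\omega(dx)/(x+2)=1$, these indices contribute $\mu/\sigma+O(\mu\sqrt d)=2\mu+O(\mu\sqrt d)$.

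There are $O(nd^{3/2})$ other indices. In case (II) they have $x_a\lesssim\mu/d$ and contribute $O(\mu\sqrt d)$. In case (III) they have $x_a\lesssim d/\tau$ and contribute $O(d^{5/2}/\tau)$. Comparison with (6.9) gives the bounds on $|u-1|$. In case (II) it also gives $\tau\lesssim\mu$. □

**Proof of Theorem 3(a).** Put $M=6K$. We may assume that $\rho$ is small in terms of $K$, since otherwise the claim is trivial for small $c_K$. We apply Lemma 1 with threshold $\sqrt\rho$. W.o.p. all grid points other than $\mu=1$ are regular. By (6.2), the eigenvalues of $Z(\mu)$ lie in $[n^{-3},n]$. Condition 1 holds because $Z(1)=I$.

If $z_a\in[\sqrt\rho/M,M\sqrt\rho]$, then $|w_a|=|z_a-\eta^2/z_a|\lesssim M\sqrt\rho$. This does not occur in case (I). In the other cases $g\gtrsim-\rho^{2/5}$, so the semicircle density on this range is $O_K(\rho^{1/5})$. Thus condition 3 holds with $b=O_K(n\rho^{7/10})$.

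At $\mu=\varepsilon$ we have $u\le2c$. For small $c$ this excludes cases (I) and (II), and in case (III) it forces $-g=d\asymp\rho^{2/5}$. Then $\gtrsim n\rho^{3/5}$ indices have $w_a\le-d/2$. For these, $z_a\le\eta^2/|w_a|\lesssim\rho^{3/5}$, which is below $\sqrt\rho/M$. So condition 2 holds with $r\asymp n\rho^{3/5}$, and $r/b\ge c_K'\rho^{-1/10}$. □

### 6.3 The Tangent

To bound $\|D\|$, we apply Lemma 9 once more, this time to the linear system (2.1).

**Lemma 11** *Given a regular $q$, w.o.p. there are $\tau'\in[\tau/3,3\tau]$, scalars $\alpha,\gamma$, $\sigma'\ge0$ and a matrix $H$ with*

$$\dot Z-\tau'\dot X=\alpha q+\gamma p+\sigma'H .$$

*The matrix $H$ may be required to have any properties, specified in terms of $q$ and $\tau'$, that a standard Gaussian element of $\mathcal M_n$ has w.o.p.*

**Proof.** By Lemma 9(b), we may treat $L'$ as uniform in $\mathcal E=\{p,q\}^\perp$. Let $p',q'$ be the projections of $\dot X,\dot Z$ onto $\mathcal E$. Then $q'\in L'$ and $p'\perp L'$.

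Eliminate the component of $\dot Z$ along $q$ by pairing (2.1) with $q$. This leaves $p'=b-\Omega'q'$. Here $b$ depends only on $q$, and $\Omega'\succ0$ is the compression to $\mathcal E$ of $\Omega-\Omega qq^T\Omega/\langle q,\Omega q\rangle$. If $b=0$, take $\sigma'=0$. Otherwise $p',q'\neq0$ almost surely.

Let $\ell'=\tau'\Omega'(I+\tau'\Omega')^{-1}$ and $v=\tau'(I-\ell')b$. Then

$$\tau'h_{\tau'}(w)=|v|^2+\langle v,(I-2\ell')w\rangle-\langle w,\ell'(I-\ell')w\rangle ,$$

so Lemma 9 applies. On the ray through a unit vector $\omega_0$, put $\kappa=\langle\omega_0,\ell'(I-\ell')\omega_0\rangle\le\frac14$. The zero on this ray has $|w|\le2|v|/\kappa$. Hence $|p'||q'|/h_{\tau'}(0)\le2/\kappa^2$.

Write $\tau'=\tau\exp(t)$. At $t=0$, interlacing with (6.5) and (6.6) gives

$$\operatorname{tr}\ell'=m+O(m^{2/3}),\qquad\operatorname{tr}\ell'(I-\ell')\gtrsim m .$$

In particular, ten eigenvalues of $\ell'(I-\ell')$ exceed $1/N$. Each eigenvalue of $\ell'(I-\ell')$ changes with $t$ by a factor of at most $\exp|t|$. Thus $\mathbb E'\kappa^{-4}\le N^{O(1)}\exp(4|t|)$.

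Let $\psi$ be the logarithmic moment generating function of the Bernoulli sum at $t=0$. Then $\beta_{\tau'}\le\exp((m-1)t-\psi(t))$. We have $\psi'(0)=m+O(m^{2/3})$ and $\psi''(t)\gtrsim m\exp(-|t|)$. So $\beta_{\tau'}\le\exp(-cm|t|)$ for $|t|\ge1$, with some $c>0$.

Now sum Lemma 9(a) over $\tau'$ and use Cauchy–Schwarz. W.o.p. $|t|\le1$, and the direction of $q'-\tau'p'$ avoids any given set of superpolynomially small measure. The projection of a standard Gaussian $H$ onto $\mathcal E$ has uniform direction. So the directions that arise from no admissible $H$ form such a set. The components along $p$ and $q$ are absorbed in $\gamma$ and $\alpha$. □

**Lemma 12** *For each $\mu\le1-1/n$, w.o.p.*

$$\|D\|=\tilde O\big(1+\rho^{-1/10}u^{1/2}|u-1|^{-3/5}\big).$$

**Proof.** In this proof we form $s_a$, $\ell_{ab}$ and $\eta$ with $\tau'$ in place of $\tau$. This changes them, and $1-\ell_{ab}$, by constant factors only. Put

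$$l_a=\ell_{aa}=\tau'x_a/s_a,\qquad R=\sum_al_a,\qquad\nu=\max_a\sum_b\ell_{ab}.$$

In the eigenbasis of $Z$ we have $\dot Z_{ab}=\sqrt{z_az_b}\,D_{ab}$ and $\dot X_{ab}=\sqrt{x_ax_b}\,(I-D)_{ab}$. So Lemma 11 reads

$$D=\operatorname{Diag}\Big(l_a+\frac{\alpha q_a+\gamma p_a}{s_a}\Big)+\frac{\sigma'}\eta\,Y,\qquad Y_{ab}=\sqrt{\ell_{ab}(1-\ell_{ab})}\,H_{ab}.\tag{6.10}$$

We require $H$ to have the following properties.

* $\|Y\|=\tilde O(\sqrt\nu)$. This is the bound for matrix Gaussian series [21].
* $\sum_{a\ne b}Y_{ab}^2\gtrsim m$. This holds w.o.p. by (6.6).
* $|\sum c_aH_{aa}|=\tilde O(|c|)$ for $c_a=l_aq_a$, for $c_a=(1-l_a)p_a$, and for $c_a=\sqrt{l_a(1-l_a)}$.

The off-diagonal entries of (6.10) then give

$$(\sigma'/\eta)^2\lesssim|D|^2/m\le1,\qquad\|\sigma'Y/\eta\|^2=\tilde O(|D|^2\nu/m).\tag{6.11}$$

To estimate $\alpha$ and $\gamma$, put $\chi_a=\alpha q_a+\gamma p_a+\sigma'H_{aa}$. Then

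$$\dot Z_{aa}=\eta^2/s_a+(1-l_a)\chi_a,\qquad\tau'\dot X_{aa}=\eta^2/s_a-l_a\chi_a .$$

Insert these into $\gamma\langle\dot Z,p\rangle-\alpha\tau'\langle\dot X,q\rangle=0$. The terms in $\alpha\gamma$ cancel because $\langle p,q\rangle=0$. With $A_q=\sum l_aq_a^2$ and $A_p=\sum(1-l_a)p_a^2$, we get

$$\alpha^2A_q+\gamma^2A_p=\eta^2\sum_a\frac{\alpha q_a-\gamma p_a}{s_a}-\sigma'\sum_a\big(\alpha l_aq_a+\gamma(1-l_a)p_a\big)H_{aa}.$$

Consequently

$$|\alpha|\sqrt{A_q}+|\gamma|\sqrt{A_p}\lesssim\frac{\eta^2|\sum q_a/s_a|}{\sqrt{A_q}}+\frac{\eta^2|\sum p_a/s_a|}{\sqrt{A_p}}+\tilde O(\eta).\tag{6.12}$$

*Case (I).* Here $s_a\asymp1$, $A_q\asymp\eta^2|q|^2$ and $A_p\asymp|p|^2$. The right side of (6.12) is $O(\eta\sqrt n)$. By (6.4), $|\alpha|\lesssim1/\sigma$ and $|\gamma|\lesssim\tau/\sigma$, so the diagonal term in (6.10) is $O(1)$. Since $\nu\lesssim n\rho$, (6.11) gives $\|D\|=\tilde O(1)$.

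*Cases (II) and (III).* We first record what (R) gives:

| | $R$ | $\min_as_a$ | $\nu$ |
|---|---|---|---|
| (II) | $\asymp n\rho\,d^{-1/2}$ | $\gtrsim d$ | $\lesssim n\rho/d$ |
| (III) | $\asymp nd^{3/2}$ | $\ge2\eta$ | $\lesssim nd$ |

In case (II) we use $\eta^2\asymp\rho$, $z_a\asymp w_a\gtrsim d$ and $\ell_{ab}\asymp\rho/(w_aw_b)$.

In case (III) we split the indices at $w_a=3d$. The upper bounds follow from $\tau x_a\lesssim d$ and $z_b\ge w_b$. For the lower bound on $R$, suppose first that $g\le-\sqrt\rho$. Then $\gtrsim nd^{3/2}$ indices have $w_a<0$, and hence $l_a\gtrsim1$. If instead $|g|<\sqrt\rho$, Lemma 10 gives $u\asymp1$ and $\eta\asymp d$. Then $l_a\gtrsim1$ for all $w_a\le3d$.

In both cases $1\lesssim R\lesssim n\rho^{3/5}$ and $\eta\lesssim\tau$. The $\gtrsim n$ indices with $z_a\ge\frac14$ have $p_a\le-\frac12$, so $A_p\gtrsim n$.

All indices have $l_a\gtrsim\eta^2$, so $R\gtrsim n\eta^2$. Those with $|q_a|\le\epsilon$ have $l_a\lesssim\eta^2$, and there are $O(\epsilon n)$ of them. For a small constant $\epsilon$ they contribute at most $R/2$ to $R$. Thus $A_q\gtrsim R$.

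Put $\Theta=1+\eta n/\sqrt R$ and $\Sigma=\sum1/s_a$. In case (II), $\Sigma\lesssim n$. In case (III), dyadic summation gives $\Sigma\lesssim n\log n+n^{1/100}/\eta$, and $R\gtrsim n^{1/4}$. Either way, $\eta\Sigma/\sqrt R=\tilde O(\Theta)$. Furthermore,

$$|q_a|/s_a\lesssim1/s_a,\qquad|p_a|/s_a\lesssim1/s_a+l_a/\tau,\qquad R/(\tau\sqrt n)\lesssim n/\sqrt R .$$

So (6.12) gives

$$|\alpha|=\tilde O(\eta\Theta/\sqrt R),\qquad|\gamma|=\tilde O(\eta\Theta/\sqrt n).$$

Taking the trace in (6.10) and using (2.2), we find $|D|^2=\operatorname{tr}D=\tilde O(R+\Theta^2)$. Also $|\gamma|/\tau=\tilde O(1)$. Now (6.10) and (6.11) give

$$\|D\|=\tilde O\bigg(1+\frac{\eta^2n}{R\min_as_a}+\Big[\Big(R+\frac{\eta^2n^2}R\Big)\frac\nu m\Big]^{1/2}\bigg).$$

It remains to substitute the table. In case (II) we obtain $\|D\|=\tilde O(d^{-1/2})$. By Lemma 10, $u\asymp1$ and

$$d^{-1/2}\lesssim\min(|u-1|^{-1},\rho^{-1/4})\le\rho^{-1/10}|u-1|^{-3/5}.$$

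In case (III), since $d^{5/2}\lesssim\rho$, we obtain $\|D\|=\tilde O(1+\eta d^{-3/2})$. Here $\eta^2\asymp\rho u$ and $d\gtrsim(\rho|u-1|)^{2/5}$, which gives the claim. □

**Proof of Theorem 3(b).** We always have $\|D\|\le\sqrt n$. So the parameters $\mu>1-1/n$ contribute $o(1)$ to the integral in Lemma 4, and the exceptional events of Lemma 12 contribute $o(1)$ to $\mathbb E\|D\|$, uniformly in $\mu$. The integral $\int_0^\infty u^{1/2}|u-1|^{-3/5}\,du/u$ converges. By Fubini's theorem,

$$\mathbb E\int_{\varepsilon/3}^1\|D\|\,\frac{d\mu}\mu=\tilde O\big(\rho^{-1/10}+\log(1/\varepsilon)\big).$$

Lemma 4 gives the iteration bound. All trials in one iteration use the same projection $P$, and hence the same factorization. Finally, the acceptance test keeps every point of a step 2-close to the central point at which the step begins. □
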